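# Envy-Freeness up to a Constant Number of Goods under the Latin Square Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ items are allocated to $n$ agents over $n$ rounds, so that every agent holds one item in each round and holds each item exactly once. Such a complete allocation is a Latin square. Kawase, Roy and Sanpui introduced this model and observed that envy-freeness up to one good can be impossible. We prove that there is an absolute constant $c$ such that, for every $n$ and all nonnegative additive valuations of the item–round pairs, some complete allocation is envy-free up to $c$ goods. Thus, the number of goods that must be disregarded does not grow with the order of the square. One good is insufficient for every $n\ge2$. Our proof combines a fixed-point argument with two stages of dependent rounding. It gives a very large constant and does not give a polynomial-time algorithm.

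## 1 Introduction

In a rotation, every participant uses every resource once, and only the order is left to decide. For example, tour groups visit the same sites on different days, and trainees pass through the same departments in different months. Since the value of a resource depends on when it is used, participants may still envy each other's schedules.

Kawase, Roy and Sanpui [15] modeled this situation as the *Latin square allocation (LSA)* problem. Rows are items, columns are rounds, and symbols are agents. The goods are the $n^2$ cells, and each agent receives one cell from every row and every column. They studied welfare maximization and proved that deciding the existence of an envy-free complete allocation is NP-complete. They also gave an instance with two agents in which no complete allocation is envy-free up to one good (EF1).

This leaves a basic question: how much envy can the constraint force? The standard methods of fair division build bundles one good at a time, and here they may reach a partial square that cannot be completed. Randomly permuting the rows and columns of a Latin square bounds an agent's envy only by $O(\sqrt{n\log n})$ times her largest value. We show that removing a constant number of goods from the envied bundle always suffices.

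### 1.1 Related Work

Without constraints, EF1 allocations exist by the envy-cycle method of Lipton et al. [16]. Biswas and Barman [6] proved their existence for additive valuations under one partition matroid. The question is open for a general matroid; see Cookson and Shah [9]. In an LSA problem, every bundle must be a common base of two partition matroids.

The constraint can also be expressed by a conflict graph on the goods, as studied by Hummel and Hetland [11] and Markakis and Samaris [17]. The usual assumption there is that the maximum degree is smaller than the number of agents. Our conflict graph has degree $2n-2$.

Caragiannis and Narang [7] studied repeated matchings in which an agent may receive an item several times. Adams and Segal-Halevi [1] used Latin squares to obtain proportionality guarantees after every round for a ranked set of items. Igarashi and Meunier [13] studied envy-free division of multi-layered cakes, a related divisible model. We know of no published bound on envy, independent of $n$, for complete LSA allocations.

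Our proof borrows several ideas. We use artificial prices in the spirit of Hylland and Zeckhauser [12], and the paths between matchings of Jerrum and Sinclair [14]. The rounding steps rely on Chekuri, Vondrák and Zenklusen [8] and on Bansal's randomized form [2] of the Beck–Fiala method [4].

### 1.2 Our Results

Our main result (Theorem 2) is that every LSA instance with nonnegative additive valuations has a complete allocation that is envy-free up to $c$ goods, where $c$ is an absolute constant. Example 1 shows that $c\ge2$ is necessary.

In Section 3, we cut almost all of the square into random matchings, called *pieces*. A *plan* is a set of pieces that fit together in one bundle.

In Section 4, we find a threshold for each agent and a lottery over plans for each agent, such that all pieces are demanded equally. Up to a few pieces, each plan reaches its owner's threshold and exceeds nobody's threshold. Moreover, the agents who come close to their thresholds on a plan have valuations that nearly lie in a space of bounded dimension.

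In Section 5, we round the lotteries to a complete allocation, changing a bounded number of pieces per agent.

In Section 6, we correct the resulting error by exchanging cells four at a time. For each bundle, only a bounded number of valuations need to be corrected. The other agents have enough slack to tolerate what remains.

## 2 Preliminaries

### 2.1 Model

Let $[n]=\{1,\dots,n\}$ index the agents, the items (rows), and the rounds (columns). A *matching* is a set of cells in distinct rows and distinct columns. A *complete allocation* $A=(A_1,\dots,A_n)$ is a partition of the cells into $n$ matchings of size $n$.

For a function $f$ on cells, $f(S)$ is its sum over $S$, and $\|f\|_\infty$ is its largest absolute value on a cell. Agent $j$ has a nonnegative function $v_j$ on cells. The allocation is *envy-free up to $c$ goods (EF$c$)* if, for all agents $i,j$, there is a set $Z\subseteq A_i$ with $|Z|\le c$ and $v_j(A_j)\ge v_j(A_i\setminus Z)$.

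**Example 1.** Let $n\ge2$. Every agent values cell $(1,1)$ at $1$, the other cells of row $1$ and column $1$ at $0$, and all remaining cells at $1$. In any complete allocation, the holder of $(1,1)$ has utility $n$, and everyone else has utility $n-2$. Hence, no complete allocation is EF1.

### 2.2 Conventions

Every complete allocation is EF$n$, so we may assume that $n$ is large. The profiles that admit an EF$c$ allocation form a closed set, so we may also assume that all values are positive. Set
$$K=\lfloor n^{1/1000}\rfloor,\quad \delta=10^{-4},\quad \Lambda=K^{20\delta},\quad \ell=\lfloor\Lambda^{30}\rfloor,\quad P=2\cdot10^6,\quad k=4P.$$
Then $\ell\le K^{0.06}$ and $\Lambda^P\ge n^3$. Let $b$ be the power of two in $(n^{0.8}/2,n^{0.8}]$. Write $n=Km+r$, where $b$ divides $m$ and $Kb\le r<2Kb$.

A probability is *negligible* if it is $n^{-\omega(1)}$. Constants in $O(\cdot)$ are absolute, and $C$ denotes a sufficiently large absolute constant that may vary. Two further constants, $L$ and $C_*$, are chosen at the end. **No implied constant depends on $L$ or $C_*$.**

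Let $H_j$ consist of the $\lfloor nK^{0.6}\rfloor$ cells that agent $j$ values most. Scale $v_j$ so that its minimum on $H_j$ is $1$, and write
$$v_j=v'_j+h_j,\qquad v'_j=\min(v_j,1).$$
Then $h_j$ vanishes outside $H_j$. Let $h_j^L(S)$ be the $h_j$-value of $S$ after its $L$ most valuable cells are deleted. We will use
$$|(S\setminus S')\cap H_j|\le L\quad\Longrightarrow\quad h_j^{L+L'}(S)\le h_j^{L'}(S').\tag{1}$$

Obtain $u_j$ from $v'_j$ by subtracting the row and column means and adding the overall mean. Then $u_j$ has zero row and column sums, and $\|u_j\|_\infty\le2$. The function $v'_j-u_j$ has the same sum on every matching of size $n$. Let $\mathcal U$ be the set of linear combinations of at most $k$ of $u_1,\dots,u_n$.

### 2.3 Tools

Besides the inequalities of Chernoff, Hoeffding, Azuma and Doob, we use the following results.

- **Bernstein's inequality for permutations** [5, Theorem 4.3]. Let $|a_{xy}|\le\theta$, and let $\pi$ be a uniform permutation of $[n]$. Then $\sum_xa_{x\pi(x)}$ deviates from its mean by at least $z$ with probability at most $4\exp(-\Omega(z^2/(\frac1n\sum a_{xy}^2+\theta z)))$.
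- **Matrix Chernoff bound** [19]. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\theta$. If $\mathbb ES\preceq zI$, then $S\preceq2zI$. If $\mathbb ES\succeq zI$, then $S\succeq zI/2$. Each conclusion fails with probability at most $de^{-z/(8\theta)}$.
- **Esseen's inequality** [10]. For fixed $d$, a random vector $Y\in\mathbb R^d$ lies in a given ball of radius $\lambda$ with probability $O(\lambda^d\int_{|\xi|\le1/\lambda}|\mathbb Ee^{\mathrm i\xi\cdot Y}|\,d\xi)$.
- **Rounding of matchings** [8]. For a fractional bipartite matching $y$ and $0<\eta\le1/2$, there is a random matching with edge marginals $(1-\eta)y$ and the following property. A linear function with coefficients in $[0,1]$ and mean at most $\lambda$ deviates from its mean by at least $2z$, where $0<z\le\lambda$, with probability at most $2e^{-\eta z^2/(20\lambda)}$.
- **Ryser's theorem** [18]. A filled $z\times z$ array on $n$ symbols, with no repetition in a row or column, extends to a Latin square of order $n$ if every symbol occurs at least $2z-n$ times.

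We also need a version of Bansal's rounding theorem with Poisson tails. Such a version is mentioned in [2], and we include a proof.

**Lemma 1.** *Let $w\in[0,1]^E$. Suppose that, whenever the current point has $d\ge1$ fractional coordinates, a rule prescribes at most $3d/4$ linear forms. We can move randomly from $w$ to some $Y\in\{0,1\}^E$, by steps that change only fractional coordinates and preserve the prescribed forms, so that each fixed $a\in\mathbb R^E$ satisfies*
$$|a\cdot(Y-w)|\le O(\|a\|_\infty)+K^\delta\Big(\sum_ew_ea_e^2\Big)^{1/2}$$
*with probability at least $1-n^{-3}$.*

*Proof.* By a theorem of Bansal and Garg [3] (see [2, Theorem 2.5]), there is a nonzero positive semidefinite matrix $U$ on the fractional coordinates that annihilates the prescribed forms and satisfies $U\preceq8\operatorname{diag}U$. Take the step $\Delta=\varepsilon U^{1/2}\xi$, where $\xi$ is a uniform sign vector. Here $\varepsilon\le\varepsilon_0$ is maximal such that every possible step stays in the cube. Each step either has variance bounded below or has probability at least $2^{-|E|}$ of making a coordinate integral, after we normalize $U$ to have trace $1$. Thus, the process ends almost surely.

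Assume $\|a\|_\infty=1$. For $|t|\le\log n$, put $\lambda_e=e^{ta_e}-1$ and $\Phi(y)=\prod_e(1+\lambda_ey_e)^{1/16}$. With $z_e=\lambda_e\Delta_e/(1+\lambda_ey_e)$, the expected relative change of $\Phi$ in a step is
$$\tfrac1{512}\mathbb E\Big(\sum z_e\Big)^2-\big(\tfrac1{32}-o(1)\big)\sum\mathbb Ez_e^2\qquad(\varepsilon_0\to0).$$
This is nonpositive for small $\varepsilon_0$. Hence, for $V=\sum w_ea_e^2$,
$$\mathbb Ee^{t\,a\cdot(Y-w)/16}\le\exp\big(V(e^{|t|}-1-|t|)/16\big).$$
Apply Markov's inequality with $|t|=\delta\log K$ if $V\le K^{-\delta}$, and with $|t|=\min(1,V^{-1/2})$ otherwise. ∎

## 3 Cutting the Square into Pieces

In this section, we define pieces and plans and establish their basic properties.

Partition the rows uniformly at random into $K$ *bands*, the first $K-1$ of size $m$ and the last of size $m+r$. Independently, do the same for the columns. The *block* $(t,a)$ is the intersection of row band $t$ and column band $a$. It is *regular* if $t,a<K$. The other blocks form the *border*.

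Let $\Gamma_0=\mathbb Z_2^{\log_2b}$ and $\Gamma=\Gamma_0\times\mathbb Z_{m/b}$. In each regular block, identify the rows with $\Gamma$ and the columns with $\Gamma$, using independent uniform bijections.

A *piece* is a triple $X=(t,a,x)\in[K]^2\times\Gamma$. Its cells are $\{(y,y+x):y\in\Gamma\}$ in block $(t,a)$ if that block is regular. Otherwise it has no cells. A *class* consists of the $b$ pieces of a block whose last coordinates lie in one coset of $\Gamma_0$.

For functions on pieces, $\langle\phi,\psi\rangle$ is the average of $\phi\psi$ over all pieces, and $\|\phi\|$ is the associated norm. For a function $f$ on cells, let $\tilde f(X)$ be $f(X)$ minus its average over the class of $X$. Put $s(f)=\|\tilde f\|$.

A *border matching* is a matching that either lies in block $(K,K)$ or has size $m$ and lies in another block of the border.

**Lemma 2.** *The bands and bijections can be chosen so that the following hold for all $f\in\mathcal U$, all agents $j$, and all pieces $X$.*

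*(a) $|X\cap H_j|=O(1)$ and $|f(X)|=O(\|f\|_\infty+K^\delta s(f))$.*

*(b) The border contains $O(n)$ cells of $H_j$.*

*(c) The sum of squares $f^2(X)$ is at most $K^\delta(\|f\|_\infty^2+s(f)^2)$. Its average over the pieces is $O(s(f)^2+K^{-0.2}\|f\|_\infty^2)$.*

*(d) Permute the rows of the last band and the columns of the last band uniformly at random. With probability at least $1-n^{-2}$, the image of any given border matching satisfies (a) for all $f$ and $j$.*

*Proof.* Fix $f\in\mathcal U$ with $\|f\|_\infty=1$, and let $nKs_0^2$ be the sum of $f^2$ over all cells. Let $X$ be a uniformly random matching of a given size at most $2m$. Every regular piece has such a distribution.

Any $C$ given cells lie in $X$ with probability at most $(3/(nK))^C$. Thus, $X$ meets a given set of at most $nK^{1-\delta}$ cells in fewer than $C$ cells, except with probability $(3K^{-\delta})^C$. This applies to $H_j$ and to the cells where $|f|>K^{\delta/2}s_0$.

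If $|g|\le\min(\theta,|f|)$ on every cell, then, except with negligible probability,
$$|g(X)-\mathbb Eg(X)|\le(\theta+s_0)\log^3n.\tag{2}$$
To see this, apply Bernstein's inequality conditionally on the rows of $X$. Then apply it to the conditional mean and the conditional variance parameter, both of which are sums over those rows.

Let $g$ be the restriction of $f$ to the cells where $|f|\le K^{\delta/2}s_0$. Since $f$ sums to zero, $|\mathbb Eg(X)|\le2s_0$. Applying (2) to this $g$ and to $f^2$ gives
$$|f(X)|\le C+K^\delta s_0,\qquad f^2(X)\le(1+s_0^2)\log^4n.\tag{3}$$
The border is covered by $2n$ uniformly random matchings of size $m+r$. This gives (b).

We next show that, except with negligible probability,
$$s_0\le2s(f)+K^{-0.1}.\tag{4}$$
Assume $s_0\ge K^{-0.1}$. By (3), the sum of $f^2$ over the border is $o(nKs_0^2)$. By Bernstein's inequality, the sum of a row of $f$ over a column band is at most $\log^2n$ times the Euclidean norm of that row. The same holds for columns. Therefore, centering the rows and columns inside the regular blocks removes at most a fraction $2K\log^4n/m$ of the total sum of squares. The centered blocks thus have total sum of squares $(1-o(1))nKs_0^2$.

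Condition on the bands, and consider a centered block with sum of squares $W$. The values of two distinct pieces of this block have equal means, variance $W/(m-1)$, and covariance $-W/(m-1)^2$. Their expected squared difference is at least $2W/m$. Now $s(f)^2$ is half the average squared difference of two pieces in a class, so its conditional mean is at least $(1-o(1))s_0^2$. By (2), truncating the differences at $2(1+s_0)\log^3n$ has negligible effect for all but a negligible fraction of the choices of bands. After truncation, the blocks contribute independent terms in $[0,K^{-1.7}s_0^2]$. Hoeffding's inequality gives (4).

Inequalities (3) and (4) give (a) and (c) for $f$. The set $\{f\in\mathcal U:\|f\|_\infty=1\}$ has an $n^{-2}$-net of size $n^{O(1)}$. A union bound with large $C$ therefore handles all $f$.

Finally, a permuted border matching is a uniformly random matching, so it violates (3) or the bound for some $H_j$ with probability at most $n^{-5}$, even over the whole net. Given the bands, its distribution depends only on its block and size. There are $O(n)$ such types, and Markov's inequality gives (d). ∎

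Fix such a choice. A *plan* $B$ consists of $K$ pieces, one in each row band and one in each column band. We identify it with the union of their cells when evaluating functions on cells. The *distance* between two plans is the number of row bands in which they differ. Let $\mu$ be the uniform distribution on plans.

Expose the pieces of a random plan one at a time. By Azuma's inequality, a function that changes by at most $\theta$ between plans at distance at most two is within $O(\theta K^{0.51})$ of its mean, except with negligible probability. In particular, for any fixed function $\phi$ on pieces,
$$\Big|\sum_{X\in B}\phi(X)-K\langle\phi,1\rangle\Big|\le K^{0.55}\max|\phi|\tag{5}$$
except with negligible probability. This remains true if the distribution of $B$ is at most $n^{O(1)}\mu$.

## 4 A Fractional Allocation of Plans

In this section, we construct the thresholds and the lotteries.

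### 4.1 Acceptable Plans

A vector $\sigma\in\mathbb R_{\ge0}^n$ of slacks is *robust* if there is no set $J$ of $k$ agents such that
$$s\Big(\sum_{j\in J}\frac{\theta_ju_j}{1+\sigma_j}\Big)>\frac{\|\theta\|_\infty}{\Lambda}\qquad\text{for all }\theta\ne0.\tag{6}$$
In particular, $\sigma$ is robust if $s(u_j)\le(1+\sigma_j)/\Lambda$ for all $j$.

Let $C_0$ be an absolute constant that is large enough for the proof of Lemma 5, and let $L\ge C_0$ be an integer. For thresholds $T\in\mathbb R^n$, a plan $B$ is *$(i,T)$-acceptable* if there are a robust vector $\sigma$ and a real combination $e$ of pieces, with absolute coefficients summing to at most $C_0$, such that
$$u_j(B+e)+h_j^{3L}(B)\le T_j-\sigma_j\quad(j\in[n]),\qquad u_i(B+e)+h_i^L(B)\ge T_i.\tag{7}$$
Let $\operatorname{dist}_i(B,T)$ be the infimum of $\|T-T'\|_\infty$ over all $T'$ for which $B$ is $(i,T')$-acceptable, capped at $1$. It is continuous in $T$.

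### 4.2 Prices and Moves

A *price function* $q$ is a real function on pieces that sums to zero over every row band and every column band. The price $q(B)$ of a plan is the sum of the prices of its pieces. Define
$$\gamma=\gamma(q)=\max\{-\mathbb E_\rho q(B):\rho\text{ is a distribution with }\rho\le n\mu\}.$$
A plan is *cheap* if $q(B)\le-\gamma/2$.

**Lemma 3.** *(a) Every piece has price at least $-2\gamma$, and the cheap plans have measure at least $n^{-2}$.*

*(b) With probability $1-o(1)$, all partial sums of the prices of $2\ell$ independent uniform pieces are $o(\gamma)$, uniformly in $q$.*

*Proof.* Let $\bar q(t,a)$ be the average price in a block. Suppose that a partial plan occupies row bands $I$ and column bands $I'$. Since $q$ has zero sums, the remaining pieces of a uniform completion have expected price
$$\frac1{K-|I|}\sum_{t\in I,\,a\in I'}\bar q(t,a).\tag{8}$$

(a) Let a cheapest piece have price $-\lambda$ and lie in block $(t,a)$. If $\bar q(t,a)\le(K-1)\lambda/2$, condition $\mu$ on containing this piece. Otherwise, some block $(t,a')$ has average at most $-\lambda/2$, and we condition on using that block. In both cases, (8) gives $\gamma\ge\lambda/2$.

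Hence, all plans have price at least $-2K\gamma$. An optimal $\rho$ therefore gives the cheap plans probability at least $1/(4K)$, and their $\mu$-measure is at least $n^{-2}$.

(b) Let $W$ be the total price of the $2\ell$ pieces. It has mean zero. Conditioned on the lower half of its distribution, it has mean at most $-\mathbb E|W|/2$.

Draw $\kappa=\lfloor\log\log n\rfloor$ independent groups of $2\ell$ pieces, each conditioned in this way. Condition further on all pieces using distinct row bands and distinct column bands. This fails with probability $O(2^\kappa\kappa^2\ell^2/K)$. Since their total price is at least $-4\kappa\ell\gamma$, the conditioning raises its mean by only $o(\gamma)$.

Complete the pieces to a uniform plan. Its distribution is at most $2^{\kappa+1}\mu$. The positive part of $\bar q$ has average at most $2\gamma$, so the expectation of (8) is at most $O(2^\kappa\kappa^2\ell^2\gamma/K)$. Thus, $\gamma\ge\kappa\,\mathbb E|W|/2-o(\gamma)$. Doob's inequality completes the proof. ∎

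A random *move* of a plan $Q$ is defined as follows. Choose an ordered pair of distinct pieces of $Q$ uniformly, say in blocks $(t,a)$ and $(t',a')$. Choose independent uniform pieces in blocks $(t,a')$ and $(t',a)$. The move is the formal sum of the two new pieces minus the two old ones. Several moves of $Q$ are always sampled independently from the same plan $Q$.

**Lemma 4.** *Let $\tilde f_1,\dots,\tilde f_d$ be orthonormal, where $d\le k$, and suppose that $|f_a(X)|\le\lambda$ for all $a$ and all pieces $X$. Let $S$ be the sum of $\tau$ moves of a plan $Q$, where $K^\delta\lambda^2\le\tau\le\ell$. Then $(f_a(S))_{a\le d}$ lies in any given ball of radius $O(\lambda)$ with probability $O((\lambda/\sqrt\tau)^d)$.*

*Proof.* For each block, consider the covariance matrix of $(f_a(X))_a$ for a uniform piece $X$ in it. These matrices have norm $O(\lambda^2)$. Their average is at least $I$, because the variance in a block is at least the average variance in its classes.

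The first new piece of a move lies in a uniform block among those not used by $Q$. This excludes only $K$ of the $K^2$ blocks. By the matrix Chernoff bound, the matrices of the $\tau$ chosen blocks sum to at least $\tau I/3$, except with negligible probability.

Given the blocks, all new pieces are independent. The conditional characteristic function therefore has modulus at most $\exp(-\Omega(\tau|\xi|^2))$ for $|\xi|\le1/(C\lambda)$. Apply Esseen's inequality. ∎

### 4.3 Finding Acceptable Plans

Put
$$w_j(B)=u_j(B)+h_j^{2L}(B),\qquad F_T(B)=\max_j\big(w_j(B)+\Lambda^6s(u_j)-T_j\big).$$
The next lemma says that if the thresholds split the cheap plans, then some agent can afford many acceptable plans.

**Lemma 5.** *There is an absolute constant $C_1$ with the following property, for all $q$ and $T$. Suppose that the cheap plans with $F_T<0$ and the cheap plans with $F_T>-1/4$ both have measure at least $n^{-3}$. Then some agent $i$ satisfies*
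$$\mu\{B:q(B)\le0,\ \operatorname{dist}_i(B,T)\le1/2\}\ge n^{-C_1}.$$

*Proof.* **Step 1: approaching the thresholds.** Let $B$ and $B'$ be plans in the first and second set. Let $\pi,\pi'$ be their maps from row bands to column bands. Transform $B$ into $B'$ one row band at a time, following the cycles of $\pi^{-1}\pi'$ one after another. We call an intermediate set of pieces a *hybrid*. A hybrid is either a plan or uses one column band twice, once with a piece of $B$ and once with a piece of $B'$.

Process first the cycles whose total price change is nonpositive. In a cycle of length $z$ with total change $\Delta$, choose the starting point so that the first $t$ changes sum to at most $t\Delta/z$ for every $t$. Such a point exists: subtract $\Delta/z$ from every change and start after a maximal partial sum. Then every hybrid on the path has price at most $-\gamma/2$.

Interpolate each $w_j$ linearly between consecutive hybrids, and define $F_T$ accordingly. By continuity, the path contains a point $Z$ with $F_T(Z)\in[-1/4,0]$.

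Call a piece *very cheap* if its price is below $-\gamma/4$. By Lemma 3(b), at most a fraction $1/\ell$ of the pieces are very cheap. For independent uniform $B,B'$, the probability that $B$ has very cheap pieces in $C$ consecutive bands of a cycle is at most $2K\ell^{-C}\le n^{-7}$. Discard these pairs.

Within $C+1$ steps of $Z$, there is now a hybrid that is a plan, or whose piece of $B$ in the repeated column band is not very cheap. In the latter case, delete this piece. The remaining pieces have price $p\le-\gamma/4$ and miss a row band $t_0$ and a column band $a_0$. Replace a uniformly chosen piece, in block $(t,a)$, by uniform pieces in blocks $(t_0,a)$ and $(t,a_0)$. The resulting plan has expected price
$$\frac{K-2}{K-1}\,p-\frac{2\bar q(t_0,a_0)}{K-1}\le-\frac\gamma8.$$
In either case, there is a plan $Q$ with $q(Q)\le-\gamma/8$ at distance $O(1)$ from the hybrids adjacent to $Z$. Let $\mathcal Q$ be the set of all plans obtained in this way.

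We claim that $\mu(\mathcal Q)\ge n^{-O(1)}$. Let $\mathcal N(B,B')$ consist of the plans within this distance of any hybrid, for any order and starting points of the cycles. If there are $z$ cycles, then $|\mathcal N(B,B')|\le n^{O(1)}2^z$. A uniform permutation of $[K]$ satisfies $\mathbb E2^z=K+1$. By symmetry, every plan is equally likely to belong to $\mathcal N(B,B')$ for independent uniform $B,B'$. Hence,
$$n^{-6}-n^{-7}\le\mu(\mathcal Q)\,\mathbb E|\mathcal N(B,B')|\le n^{O(1)}\mu(\mathcal Q).$$

**Step 2: typical plans.** A *walk* $S(t)$, $0\le t\le\ell$, is the linear interpolation of the partial sums of $\ell$ moves of $Q$. All but a negligible fraction of the plans $Q$ have the following properties.

1. With probability at least $0.9$, we have $\max_t|q(S(t))|=o(\gamma)$.
2. For each $j$ with $s(u_j)>\Lambda^{-6}/4$, we have $u_j(S(\ell))\ge\Lambda^6s(u_j)$ with probability at least $0.4$.
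3. The plan contains $O(K^{0.6})$ cells of each $H_j$.

The third property follows from (5). For the other two, first let $Q$ be uniform. The sequence of old pieces and the sequence of new pieces are each within total variation distance $O(\ell^2/K)$ of an independent uniform sequence. By Lemma 3(b), the event in property 1 has probability $1-o(1)$.

If the moves use distinct bands, then $(Q,Q+S(\ell))$ is an exchangeable pair, so $u_j(S(\ell))$ is symmetric. By Lemma 4 with $\lambda=O(\Lambda^6)$, its absolute value is below $\Lambda^6s(u_j)$ with probability $o(1)$. The event in property 2 thus has probability $1/2-o(1)$.

Changing $Q$ in two bands changes either conditional probability by at most $4\ell/K$. Azuma's inequality proves the claim. Remove the exceptional plans from $\mathcal Q$.

**Step 3: reaching a threshold with robust slack.** Fix $Q\in\mathcal Q$ and its point $Z$. Put $T'_j=T_j+F_T(Z)$ and $\sigma_j^0=T'_j-w_j(Z)$. Then $\sigma_j^0\ge\Lambda^6s(u_j)$ for all $j$, with equality for some $j_0$.

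If $s(u_{j_0})\le\Lambda^{-6}/4$, lower $T'_{j_0}$ by $\sigma_{j_0}^0\le1/4$. The resulting slacks satisfy $s(u_j)\le(1+\sigma_j)/\Lambda$ for all $j$. By (1), $\operatorname{dist}_{j_0}(Q,T)\le1/2$, and we output $Q$.

Otherwise, take $P$ independent walks $S_1,\dots,S_P$ from $Q$. Stop $S_p$ at the first time $t_p$ at which $u_j(S_p(t_p))=\sigma_j^0/P$ for some $j$. Its *type* records the least such $j$ and whether $t_p<\Lambda^4$. A walk stops and satisfies the price bound with probability at least $0.3$. With probability at least $(0.15/n)^P$, all walks do so with the same type. On this event, let $i$ be the agent in that type, and set
$$\sigma_j=\sum_{p=1}^P\Big(\frac{\sigma_j^0}{P}-u_j(S_p(t_p))\Big).\tag{9}$$
Every summand is nonnegative, and $\sigma_i=0$.

If the walks stop before time $\Lambda^4$, then every $j$ with $s(u_j)\ge1/\Lambda$ satisfies
$$\sigma_j\ge(\Lambda^6-O(\Lambda^5))s(u_j)\ge\Lambda s(u_j)$$
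by Lemma 2(a). Thus, $\sigma$ is robust.

Suppose that they stop later and that (6) holds for a set $J$. For $j\in J$, we have $1+\sigma_j<\Lambda s(u_j)\le n^2$. Round $1+\sigma_j$ up to a power of two $\rho_j$. There are at most $n^{2k}$ possibilities for $(J,\rho)$. For each possibility, fix combinations $f_1,\dots,f_k$ of the functions $u_j/\rho_j$ whose centered versions $\tilde f_a$ are orthonormal. By (6), their coefficients are at most $2\Lambda$, so $|f_a(X)|=O(\Lambda)$.

Each summand in (9) lies in $[0,\rho_j]$. Therefore, for every $p$, the vector $(f_a(S_p(\lfloor t_p\rfloor)))_a$ lies in a ball of radius $O(\Lambda)$ determined by $\sigma^0$ and $(J,\rho)$. By Lemma 4 and the independence of the walks, this case has probability at most
$$n^{2k}\cdot O\big((\ell\Lambda^{-k})^P\big)=O(n^{P-k})=O(n^{-3P}).$$

Order the $P\ell$ moves, and *skip* each move that shares a row band with an earlier one. Given the earlier moves, a move is skipped with probability $O(\ell/K)$. It involves a cell of a given $H_j$ with probability $O(K^{-0.4})$. Except with probability $n^{-3P}$, only $O(1)$ moves are skipped and only $O(1)$ involve each $H_j$.

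Output the plan $Q'$ obtained from $Q$ by the unskipped moves completed by the stopping times. Then $q(Q')\le-\gamma/8+o(\gamma)\le0$. The combination $e=Z+\sum_pS_p(t_p)-Q'$ has bounded total absolute coefficient. Moreover, $Q'$ differs from the hybrids adjacent to $Z$ in $O(1)$ cells of each $H_j$. By (1) and (9), $Q'$ is $(i,T')$-acceptable when $C_0$ is large enough.

For uniform $Q$, we have therefore output a suitable plan with probability $n^{-O(1)}$. For each of the $(\ell+1)^P$ fixed choices of the numbers of completed moves, the resulting plan is uniform. The suitable plans thus have measure $n^{-O(1)}$, and some agent accounts for a fraction $1/n$ of them. ∎

### 4.4 Clearing the Market

**Theorem 1.** *For large $n$ and every $L\ge C_0$, there are thresholds $T$ and distributions $\nu_1,\dots,\nu_n\le4n^{C_1}\mu$ such that $\operatorname{dist}_i(B,T)<1$ on the support of $\nu_i$, and*
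$$\sum_i\Pr_{B\sim\nu_i}(X\in B)=\frac n{Km}\qquad\text{for every piece }X.$$

*Proof.* Put $\varepsilon=n^{-C_1}/4$ and fix $\eta>0$. Let $q$ range over the Euclidean unit ball of price functions, $T$ over $[-T^*,T^*]^n$, and $\rho$ over the distributions with $\rho\le n^2\mu$. Define
$$\omega_i(B)=\mu(B)\big(1-\operatorname{dist}_i(B,T)\big)\big(1-q(B)_+/\eta\big)_+,\qquad \alpha=\mathbb E_\rho\min\big(1,(-4F_T(B))_+\big).$$
Write $|\omega_i|$ for the total mass of $\omega_i$. Choose $T^*$ so large that $T_i=T^*$ implies $|\omega_i|=0$, that $T_i=-T^*$ implies $\alpha=0$, and that $\alpha=1$ when all thresholds equal $T^*$. The excess demand
$$\zeta(X)=\sum_i\Big(\sum_{B\ni X}\omega_i(B)-\frac{|\omega_i|}{Km}\Big)$$
is a price function.

Consider the following correspondence.

- Send $q$ to the projection of $q+\zeta$ onto the ball.
- Send $T_i$ to the projection of $T_i+|\omega_i|-\varepsilon+(1/2-\alpha)_+$ onto $[-T^*,T^*]$.
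- Send $\rho$ to the set of minimizers of $\mathbb E_\rho(q(B)+\gamma(q)/2)_+$.

Kakutani's theorem gives a fixed point. At this point, $\rho$ is supported on cheap plans by Lemma 3(a).

No $T_i$ equals $-T^*$, since its increment would then be positive. Hence, all increments are nonnegative, and an increment is zero unless $T_i=T^*$. It follows that $|\omega_i|\le\varepsilon$ for all $i$.

If $\alpha\in[1/4,3/4]$, then Lemma 5 gives $|\omega_i|\ge n^{-C_1}/2>\varepsilon$ for some $i$, a contradiction. If $\alpha<1/4$, then all increments are positive, so all thresholds equal $T^*$ and $\alpha=1$, again a contradiction. Thus, $\alpha>3/4$, and the nonnegativity of the increments gives $|\omega_i|=\varepsilon$ for every $i$.

The condition on $q$ says that $\zeta=0$ or that $q$ is the unit vector in the direction of $\zeta$. In either case,
$$|\zeta|=q\cdot\zeta=\sum_{i,B}\omega_i(B)q(B)\le n\varepsilon\eta.$$
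Let $\eta\to0$ along a subsequence on which $T$ and the $\omega_i$ converge, and take $\nu_i=\lim\omega_i/\varepsilon$. ∎

## 5 From Plans to a Complete Allocation

In this section, we round the distributions of Theorem 1. We first extract the valuations that will need correction.

**Lemma 6.** *Let $\sigma$ be robust and $C_*\ge1$. There is a set $J$ of fewer than $k$ agents such that, for every agent $j$,*
$$\frac{u_j}{C_*+\sigma_j}=\sum_{a\in J}\theta_{ja}\frac{u_a}{C_*+\sigma_a}+f_j,\qquad|\theta_{ja}|\le1,\quad s(f_j)\le\frac2\Lambda,\quad\|f_j\|_\infty\le\frac{2k}{C_*}.\tag{10}$$

*Proof.* Consider the vectors $\tilde u_j/(C_*+\sigma_j)$. Choose $J$ to maximize $(\Lambda/2)^{|J|}$ times the volume spanned by its vectors, where the empty set has volume $1$.

Since deleting an index does not improve the objective, each chosen vector has distance at least $2/\Lambda$ from the span of the others. Robustness gives $|J|<k$. Since adding an index does not help, every vector is within $2/\Lambda$ of the span. Since exchanging an index does not help, its projection has coefficients of absolute value at most $1$. The last bound follows from $\|u_j\|_\infty\le2$. ∎

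For each $i$ and each plan in the support of $\nu_i$, fix $T'$, $e$ and $\sigma$ satisfying (7) with $\|T'-T\|_\infty\le1$, together with a decomposition (10). For $B_i^\circ\sim\nu_i$, we write $e_i$, $\sigma_{ij}$ and $f_{ij}$ for these objects, and put $J_i=J\cup\{i\}$.

Obtain $B_i$ from $B_i^\circ$ by choosing $t\in[K]$ uniformly and exchanging the last two coordinates of its pieces in row bands $t$ and $K$. This preserves the density bound and the equal demands in Theorem 1. The *outline* of agent $i$ consists of $J_i$ and the classes of the pieces of $B_i$.

**Lemma 7.** *The pairs $(B_i^\circ,B_i)$ can be sampled jointly, with independent outlines, so that the following holds with probability $1-o(1)$. There is a complete allocation $A$ in which each $A_i$ consists of*

- *one piece from each regular class of $B_i$, with at most one class omitted, where all but $O(1)$ of these pieces belong to $B_i$, and*
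- *at most three border matchings that satisfy the bounds of Lemma 2(a).*

*Proof.* Sample the outlines independently. Then reveal the pieces one row band at a time. At any time, let $p_i(X)$ be the probability that $B_i$ contains an unrevealed piece $X$, given the outline and the revealed pieces of agent $i$. Call $X$ *predictable* for $i$ once $p_i(X)$ has exceeded $n^{-1/2}$. Put $y_i(X)=0$ if $X$ is predictable and $y_i(X)=p_i(X)$ otherwise. Then $y_i(X)$ is a supermartingale with values in $[0,n^{-1/2}]$.

Let $\eta=n^{-0.1}$. We maintain that the *load* $\sum_iy_i(X)$ of each unrevealed piece is at most $1+\eta$. After the outlines are sampled, Chernoff's inequality bounds all loads by $1+n^{-0.18}$.

To reveal a band, round the fractional matching $(1-\eta)y$ between agents and pieces to a matching with marginals $(1-\eta)^2y$. A matched agent *secures* her piece. Each unmatched agent independently draws a piece with probability proportional to $p_i-(1-\eta)^2y_i$. Thus, every agent's piece has the correct conditional distribution.

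Fix a piece in a later band. Let $c_i(X)$ be its new $y_i$-value if $i$ receives $X$, and let $\bar c_i$ be the mean of this value if $i$ is unmatched. Each agent is unmatched with probability at least $\eta$, so $\sum_i\bar c_i\le2/\eta$. Given the matching, the expected new load is
$$\sum_i\bar c_i+\sum_{(i,X)\text{ matched}}c_i(X)-\sum_{i\text{ matched}}\bar c_i.$$
Both random sums have coefficients in $[0,n^{-1/2}]$ and mean at most $2/\eta$. By the rounding theorem, they deviate from their means by $O(n^{-0.14})$, except with negligible probability. Chernoff's inequality gives the same bound for the independent draws. Over $K$ bands, the load increases by $o(\eta)$. If the invariant ever fails, we continue with independent draws, which keeps all individual distributions exact. Finally, sample $B_i^\circ$ conditionally on $(J_i,B_i)$.

We claim that every agent secures all but $O(1)$ of her pieces. In each band, the conditional probability of receiving a piece that is neither secured nor predictable is at most $2\eta$. This happens $C$ times with probability at most $(2K\eta)^C$.

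Given $J_i$, the classes and the earlier pieces, a band has at most $K\sqrt n$ predictable pieces. Under $\mu$, the next piece is uniform in a class of size $b$. By the density bound and a union bound over $J_i$, the plan $B_i$ has $C$ predictable pieces with probability at most $n^{O(1)}(K^2\sqrt n/b)^C$. For large $C$, both probabilities are below $n^{-2}$, proving the claim.

It remains to obtain a Latin square. The expected number of plans using a class is $b+br/(Km)$. By Chernoff's inequality, each class is used by between $b$ and $b+3b^2/m$ plans.

Call a plan *full* if it uses block $(K,K)$. A full plan has $K-1$ regular pieces, and any other plan has $K-2$. With probability at least $1/K$, the exchange defining $B_i$ makes it full and keeps all regular pieces of $B_i^\circ$. Hence, each regular class is used by at least $b/(2K)$ full plans, except with negligible probability. A plan uses at most $K$ classes, and $3b^2/m\le b/(2K^2)$. By Hall's theorem, we can omit at most one class from each full plan so that every regular class is used exactly $b$ times.

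In each regular class, let the remaining agents keep their secured pieces, and distribute the other pieces among the other remaining agents. This fills all regular blocks. Each agent has at least $(K-2)m\ge2(K-1)m-n$ cells, so Ryser's theorem completes the square. An agent misses at most one regular row band and one regular column band. Her new cells therefore form at most three border matchings. By Lemma 2(d), some permutation within the last bands makes all of them satisfy the required bounds. ∎

## 6 Correcting the Allocation

In this section, we reduce the error from a bounded number of pieces to a bounded number of cells. We first solve a linear system and then implement its solution by small trades.

### 6.1 The Linear System

For each set $J$ of at most $k$ agents, fix an orthonormal basis of $\mathbb R^J$ that diagonalizes the quadratic form $\theta\mapsto s(\sum\theta_ju_j)^2$. Call the corresponding functions $f=\sum\theta_ju_j$ the *basic functions* of $J$. They satisfy $\|f\|_\infty=O(1)$, and their centered versions $\tilde f$ are orthogonal.

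Let $V_i$ be spanned by the $\tilde f$ for which $f$ is basic for $J_i$ and $s(f)\ge K^{-2\delta}$. Let $\Pi_i$ be the orthogonal projection onto $V_i$. By Lemma 2(a),
$$\max|g|\le K^{3\delta}\|g\|\qquad(g\in V_i).\tag{11}$$

Let $D_i(X)=Km/b$ if $A_i$ contains a piece of the class of $X$, and $D_i(X)=0$ otherwise. Thus, $\langle\phi,D_i\psi\rangle$ is $1/K$ times the sum of the class averages of $\phi\psi$ over the classes of $A_i$. Given $g_i\in V_i$ for all $i$, put
$$\bar g=\frac1{Km}\sum_iD_ig_i.$$
On a regular class, $\bar g$ is the average of the functions $g_i$ of its $b$ holders.

With probability $1-o(1)$, the following hold for all $i,j$ and all $f\in\mathcal U$:
$$\Big|\sum_{X\in A_i}\tilde f(X)\Big|=O(K^{0.55})\max|\tilde f|,\qquad\langle\tilde f,D_i\tilde f\rangle=s(f)^2\pm O(K^{-0.45})\max|\tilde f|^2,\tag{12}$$
$$\sum_{X\in A_i}f^2(X)=O\big(Ks(f)^2+K^{0.8}\|f\|_\infty^2\big),\qquad\sum_{X\in A_i}|X\cap H_j|=(1+o(1))K^{0.6}.\tag{13}$$
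The sums range over the pieces of $A_i$, and (13) also holds with each term replaced by its class average. Indeed, apply (5) to $B_i$ for $f$ in a net of size $n^{O(1)}$, and use Lemma 2. Passing from $B_i$ to $A_i$ changes only $O(1)$ terms.

**Lemma 8.** *With probability $1-o(1)$, the following holds. For any $d_i\in V_i$ with $\|d_i\|\le d$, there are $g_i\in V_i$ such that, for every $i$,*
$$g_i-\Pi_i(D_i-1)\bar g=d_i,\qquad\|g_i\|+\|\bar g\|+\langle\bar g,D_i\bar g\rangle^{1/2}=O(d).$$

*Proof.* Define $(\Psi g)_i=\Pi_i(D_i-1)\bar g$. We bound $\Psi$ in two norms. Define $D_i^0$ like $D_i$, but with all regular classes of $B_i$. The pairs $(D_i^0,V_i)$ are independent, and $\sum_i\mathbb ED_i^0=n$ on regular pieces.

*The root-mean-square norm.* Fix a unit vector $\phi$ supported on regular pieces. Call a class *heavy* if the average of $\phi^2$ on it exceeds $K^{0.2}$. At most a fraction $K^{-0.2}$ of the classes are heavy. Write $\phi=\phi'+\phi''$, where $\phi''$ is the restriction to heavy classes.

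By (5), except with negligible probability, $B_i$ uses at most $2K^{0.8}$ heavy classes. Also, for every possible $J_i$ and every $g$ in a fixed orthonormal basis of $V_i$,
$$|\langle g,(D_i^0-1)\phi'\rangle|\le K^{-0.3}.$$
By (11) and the Cauchy–Schwarz inequality,
$$\langle g,\phi''\rangle^2\le K^{6\delta-0.2},\qquad\langle g,D_i^0\phi''\rangle^2\le2K^{6\delta-0.2}\langle\phi,D_i^0\phi\rangle.$$
Consequently, on functions supported on regular pieces, the operator $\frac1n\sum_i(D_i^0-1)\Pi_i(D_i^0-1)$ has expectation at most $K^{-0.19}I$. Its summands are independent and have norm $O(n^{-0.6})$. By the matrix Chernoff bound, it is at most $2K^{-0.19}I$, except with negligible probability.

The difference $D_i^0-D_i$ is supported on one class. By (11),
$$\|\Pi_i(D_i^0-D_i)\phi\|^2\le K^{6\delta-1}\langle\phi,D_i^0\phi\rangle.$$
Since $\sum_iD_i^0\le2n$, we obtain $\frac1n\sum_i\|\Pi_i(D_i-1)\phi\|^2\le K^{-0.18}$ for all such $\phi$. By convexity and (12), $\|\bar g\|^2\le\frac2n\sum_i\|g_i\|^2$. Hence, $\Psi$ contracts the norm $(\frac1n\sum_i\|g_i\|^2)^{1/2}$ by a factor of $K^{-0.08}$.

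*The maximum norm.* Let $\Phi=\frac1{Km}\sum_iD_i^0\sum_gg^2$, where $g$ ranges over an orthonormal basis of $V_i$. Its expectation is pointwise $O(K^{6\delta})$ by (11), and has average $O(1)$ by (5). Each $\Phi(X)$ is a sum of independent terms of size $O(K^{6\delta}/b)$. Except with negligible probability, $\Phi\le\mathbb E\Phi+1$ pointwise. Applying (5) to the fixed function given by the class averages of $\mathbb E\Phi$, we obtain $\langle\Phi,D_i\rangle=O(1)$ for all $i$.

If $\|g_i\|\le1$ for all $i$, then $\bar g^2\le\Phi$ pointwise. Thus, $\langle\bar g,D_i\bar g\rangle=O(1)$. The Cauchy–Schwarz inequality and (12) now give $\|(\Psi g)_i\|=O(1)$.

The two norms differ by a factor of at most $\sqrt n$. Therefore, $\Psi^{10000}$ has norm at most $\sqrt nK^{-800}<1/2$ with respect to $\max_i\|g_i\|$. The series $\sum_{p\ge0}\Psi^p$ has norm $O(1)$, and applying it to $(d_i)$ gives the solution. ∎

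Fix an outcome satisfying Lemmas 7 and 8, (12), and (13).

### 6.2 Trades

**Lemma 9.** *There are a complete allocation $A'$ and a linear functional $\Theta$ on functions of cells such that*
$$E_i(f)=f(A'_i)-f(B_i^\circ+e_i)+\Theta(f)$$
*satisfies the following for all agents $i,j$.*

*(a) $|E_i(u_a)|=O(1)$ for every $a\in J_i$.*

*(b) $|E_i(f_{ij})|=O(\|f_{ij}\|_\infty+K^{3\delta}s(f_{ij}))$.*

*(c) The sets $A'_i$ and $B_i^\circ$ differ in $O(1)$ cells of $H_j$.*

The functional $\Theta$ is the same for all bundles, so it will cancel when bundles are compared.

*Proof.* The *test functions* of agent $i$ are the basic functions of $J_i$ and the functions $f_{ij}$. All belong to $\mathcal U$. By Lemmas 2 and 7, the initial error satisfies
$$E_i^0(f):=f(A_i)-f(B_i^\circ+e_i)=O(\|f\|_\infty+K^\delta s(f)).\tag{14}$$
Start with the targets
$$d_i=-\sum_fE_i^0(f)\,\tilde f/s(f)^2,$$
where $f$ ranges over the basic functions of $J_i$ with $s(f)\ge K^{-\delta}$. Then $\|d_i\|=O(K^\delta)$.

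**Fractional trades.** We describe one *phase*, with targets of norm at most $d$. Take $(g_i)$ from Lemma 8, and put $\beta=6K^{3\delta}\max_i\|g_i\|$.

Independently in each regular class, choose a uniform subgroup $U\le\Gamma_0$ of order four. Its cosets split the class into quadruples of pieces. Consider a cyclically ordered triple of distinct pieces $X,X',X''$ in a quadruple, held by $i,i',i''$. Its *rotation* gives $X'$ to $i$, $X''$ to $i'$, and $X$ to $i''$. Give this rotation the weight
$$\frac{\beta+(g_i-\bar g)(X')+(g_{i'}-\bar g)(X'')+(g_{i''}-\bar g)(X)}{6K}\in\Big[0,\frac\beta{3K}\Big].$$
Let $\Delta_i$ be the weighted sum of the changes to $A_i$.

In each of her classes, agent $i$ takes part in six rotations. A uniformly chosen one of these has a uniform ordered pair $(i',i'')$ of distinct other holders. Up to total variation distance $O(1/b)$, we may treat $i'$ and $i''$ as independent uniform holders. Averaging over $i''$ then cancels the last two terms in the numerator. The expected contribution of this class to $f(\Delta_i)$ is therefore
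$$\frac1K\Big(\text{class average of }\tilde f\,(g_i-\bar g)\ -\ \beta\tilde f(X)\ \pm\ O(\beta/b)\max|\tilde f|\Big).$$
The classes contribute independent terms of size $O(\beta\max|\tilde f|/K)$. By Hoeffding's inequality and (12), we can choose the subgroups so that all test functions satisfy
$$f(\Delta_i)+\langle\tilde f,\bar g\rangle=\langle\tilde f,\,D_ig_i-(D_i-1)\bar g\rangle\pm O(K^{-0.44}d)\max|\tilde f|.\tag{15}$$
By the same inequality and Lemma 2, we may also require the upper bounds in (13), up to constant factors, for sums over all pieces in the quadruples of agent $i$. We require this for her test functions and for all $H_j$.

If $\tilde f\in V_i$, then (11), (12) and Lemma 8 show that the right side of (15) is
$$\langle\tilde f,d_i\rangle\pm O(K^{-0.4}d\,s(f)).$$
The unmet part of the target thus has norm at most $K^{-0.3}d$. Use it as the target of the next phase. After $10^4$ phases, the remaining targets have norm at most $n^{-2}$.

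For an arbitrary test function, the Cauchy–Schwarz inequality bounds the right side of (15) by
$$O(d)\big(s(f)+K^{-0.2}\max|\tilde f|\big).\tag{16}$$

From now on, let $\Delta_i$ denote the total over all phases, and let $\Theta(f)$ be the total of $\langle\tilde f,\bar g\rangle$. By (14) and (16), every test function satisfies
$$E_i^0(f)+f(\Delta_i)+\Theta(f)=O(\|f\|_\infty+K^\delta s(f)).\tag{17}$$
For a basic function, the left side is $O(1)$. Indeed, if $s(f)<K^{-\delta}$, this follows from (17). Otherwise, $\langle\tilde f,d_i\rangle=-E_i^0(f)$ for the initial target, and the remaining error is at most $n^{-2}s(f)=o(1)$.

**Integral trades.** Consider a rotation associated with $U$. On the rows $y+U$ of its block, its three pieces occupy the same four columns. We can therefore perform it on these rows alone and retain a complete allocation. We call this a *trade*. Each rotation splits into $m/4$ trades, and each of them inherits its weight, which is $O(K^{4\delta-1})$.

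In a class, let $U^*$ be generated by the subgroups of all phases. Its order is bounded. Partition the cells $(y,y+x)$ of the class into *regions* according to the cosets $y+U^*$ and $x+U^*$. Every trade lies in one region, and every region contains $O(1)$ trades. Add an empty trade to each region so that its weights sum to $1$. Any choice of one trade per region yields a complete allocation.

Apply Lemma 1 to the weights, with the following rule. Preserve the total weight of each region. As long as agent $i$ takes part in more than $12k$ fractional trades, also preserve the change in $u_a(A_i)$ for every $a\in J_i$.

Suppose that there are $z$ fractional variables. A region with a fractional variable has at least two, so at most $z/2$ region constraints matter. A trade involves at most three agents, so there are at most $k\cdot3z/(12k)=z/4$ other constraints. Thus, Lemma 1 applies. Let $A'$ be the resulting allocation.

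After the constraints of agent $i$ are released, at most $12k$ of her variables change. Each trade changes eight of her cells. This proves (a).

For $f=f_{ij}$, each trade changes $f(A_i)$ by at most $8\|f\|_\infty$. By (13) for the quadruples, the weighted sum of the squared changes is
$$O(K^{4\delta})\big(s(f)^2+K^{-0.2}\|f\|_\infty^2\big).$$
Lemma 1 and (17) give (b).

Similarly, the trades that add a cell of $H_j$ to $A_i$ or remove one from it have total weight $O(K^{4\delta-0.4})$. By Lemma 1, only $O(1)$ of them are chosen. Together with Lemmas 2 and 7, this gives (c).

We have used $2n^2$ events, each failing with probability at most $n^{-3}$. Hence, some outcome satisfies all of them. ∎

### 6.3 The Main Theorem

**Theorem 2.** *There is an absolute constant $c$ such that, for every $n$ and all nonnegative additive valuations, the LSA problem has a complete allocation that is envy-free up to $c$ goods.*

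*Proof.* Apply $E_i$ to the decomposition (10). By Lemma 9,
$$\frac{|E_i(u_j)|}{C_*+\sigma_{ij}}\le\frac{O(1)}{C_*}+O\Big(\frac{K^{3\delta}}\Lambda\Big).$$
The implied constants do not depend on $C_*$ or $L$. Fix $C_*$ so that the right side is at most $1$ for large $n$. Fix $L\ge C_0$ larger than the constant in Lemma 9(c).

By the first part of (7), and by (1), all agents $i,j$ satisfy
$$u_j(A'_i)+\Theta(u_j)+h_j^{4L}(A'_i)\le T_j+1+C_*.$$
Since $j\in J_j$, the second part of (7) and Lemma 9(a) give
$$u_j(A'_j)+\Theta(u_j)+h_j(A'_j)\ge T_j-O(1).$$
Subtract these inequalities, and recall that $v'_j-u_j$ has the same sum on both bundles. For some absolute integer $c'$, we obtain
$$v_j(A'_j)\ge v'_j(A'_i)+h_j^{4L}(A'_i)-c'.$$

By (13) and Lemma 9(c), the bundle $A'_i$ contains at least $K^{0.6}/2$ cells of $H_j$. Remove the $4L+c'$ most valuable of them. Each has $v'_j$-value $1$, and the remaining $h_j$-value is at most $h_j^{4L}(A'_i)$. Agent $j$ therefore does not envy what remains.

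This proves the theorem for all $n$ above an absolute constant $n_0$. Taking $c=\max(n_0,4L+c')$ covers every $n$. ∎

**Corollary 1.** *For all nonnegative additive valuations, there is a complete allocation in which every agent can reach her proportional share by adding at most $c$ goods. If the valuations are identical, any two utilities in this allocation differ by at most $c$ times the largest value of a cell.*

*Proof.* Take an EF$c$ allocation. The bundle that an agent values most is worth at least her proportional share, so she can add the goods whose removal eliminates her envy toward it. The second statement follows from the definition of EF$c$. ∎

## 7 Concluding Remarks and Future Work

We proved that, for nonnegative additive valuations, the Latin square constraint is compatible with envy-freeness up to a constant number of goods. We made no attempt to optimize the constant. Example 1 is the best lower bound that we know, and it is open whether a complete EF2 allocation always exists.

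The fixed point in Theorem 1 involves distributions on all plans, so our proof does not yield a polynomial-time algorithm. Finding one with a constant guarantee is a natural next step. It would also be interesting to treat monotone valuations. Our proof uses additivity both to obtain robust slack and to correct the allocation.
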